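\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ell}{\mathcal{E}}
\newcommand{\DS}{\mathcal{D}(\Sigma)}
\DeclareMathOperator{\Pre}{Pre}

\begin{document}
\title{A Short Proof of the Liu--Ozay Theorem on the Value of Preview
Information for Safety Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller that sees future disturbances can often keep a system safe from
more initial states. Liu and Ozay proved that the gap between finite and
infinite preview, called the safety regret, decays exponentially in the
preview horizon. Their theorem concerns linear systems with compact convex
constraints, under a stabilizability condition and interior conditions on an
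equilibrium. In this work, we give a short proof under the same assumptions.
The proof interpolates between a small Lyapunov ellipsoid and the limit set,
and shows that each extra step of preview multiplies the weight of the
ellipsoid by a fixed factor less than one. It needs neither multi-step
contractive sets nor a two-phase analysis. The same interpolation also
recovers the explicit constants of the original bound and its version for
controllable systems.
\end{abstract}

\begin{IEEEkeywords}
Preview control, controlled invariant sets, constrained linear systems.
\end{IEEEkeywords}

\section{Introduction}
Many control systems measure a disturbance before it acts. A vehicle sees the
road ahead, and a wind turbine can sense an approaching gust. Such preview
helps a controller to respect safety constraints \cite{LO21}, but each
previewed step raises the dimension of the synthesis problem. A designer
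therefore needs to know how much is lost by using a short preview.

Liu and Ozay \cite{LO23} answer this question in terms of two sets. The set
$P_p$ contains the states from which safety can be enforced with $p$-step
preview, for some value of the initial preview. The set $K$ contains the
states from which safety could be enforced if the controller chose the
disturbances. For linear systems with compact convex constraints, under
stabilizability and interior conditions recalled in Section~\ref{sec:asp},
their main result \cite[Theorem 4 and Corollary 2]{LO23} says that $P_p$
converges to $K$ exponentially fast.\footnote{Statement numbers and
comparisons refer to the arXiv versions of \cite{LO23} and \cite{LO22}.}

After a reduction to backward reachable sets, the original proof tracks scaled
copies of $K$ in three stages. A Lyapunov ellipsoid is converted into a scaled
copy of $K$ that contracts in $N$ steps \cite[Lemma 3]{LO23}. A two-case
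growth estimate is derived by splitting and rescaling the safe set
\cite[Lemma 6]{LO23}. This estimate is then iterated through two phases
\cite[Theorem 3]{LO23}.

In this work, we track the sets $(1-s)K+sY$ instead, where $Y$ is a small
Lyapunov ellipsoid. The three stages are then replaced by one chain of
inclusions, which says that one more step of preview changes $s$ to $\rho s$
for a fixed $\rho<1$. Our contributions are as follows.
\begin{itemize}
\item We carry out the reduction to backward reachable sets with a single
auxiliary invariant set (Section~\ref{sec:struct}).
\item Under the four assumptions of \cite[Corollary 2]{LO23}, we prove that
$(1-\rho^k)K\subseteq P_{p_0+k}\subseteq K$ for all $k\ge0$, where $p_0$ is
the horizon in those assumptions. The main theorem of \cite{LO23} follows
(Section~\ref{sec:conv}).
\item From the same interpolation lemma, we recover the original bound for
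every feasible choice of its parameters, obtain an explicit rate per preview
step, and treat the controllable case (Sections~\ref{sec:param}
and~\ref{sec:ctrl}).
\end{itemize}
The proof of the main theorem consists of Lemma~\ref{lem:preview} and
Section~\ref{sec:conv}. The only external result it uses is that a stable
matrix has a quadratic Lyapunov function.

\subsection{Related Works}
The closest works are \cite{LO23} and its precursors \cite{LO21,LO22}. The
inclusions in Lemma~\ref{lem:preview} are due to \cite{LO21} and
\cite[Lemmas 1 and 2]{LO23}, and are reproved here. The concavity
property~\eqref{eq:concave} appears, with scaled safe sets, in
\cite[Lemmas 1 and 2]{LO22}. A convex combination of a small invariant set
and the maximal one is used in \cite[Theorem 3]{LO22} to identify the limit of
backward reachable sets. The rate is derived there by a separate argument on
scaled copies \cite[Theorems 4 and 5]{LO22}. Our observation is that iterating
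the convex combination gives the limit and the rate together.

For controllable systems without disturbances, geometric convergence of
backward reachable sets goes back to Cwikel and Gutman \cite{CG86}. Schulze
Darup and Cannon \cite{DC17} extend their contraction argument, which averages
two trajectories and uses a logarithmic metric on sets. Writing a state as a
convex combination of points in a large and a small invariant set is also the
basis of interpolating control \cite{NGOH13}. Finally, the induction in
Lemma~\ref{lem:interp} is a set-valued form of a classical argument for
increasing concave operators, as in Du's fixed point theorem \cite{Du90}. We
do not claim these ideas as new, and we do not invoke the results of these
works in our proofs.

\textbf{Notation:} For sets $X,Y\subseteq\R^n$ and a scalar $s\ge0$, $X+Y$ is
the Minkowski sum and $sX=\{sx\mid x\in X\}$. We write $d_{i:j}$ for
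$(d_i,\dots,d_j)$, which is empty if $j<i$. The map $\pi$ keeps the first $n$
coordinates of a vector, and $d_H$ is the Euclidean Hausdorff distance. We use
the convention $0^0=1$.

\section{Preliminaries}
\subsection{Linear systems with preview}
Consider the system
\begin{equation}
\Sigma:\quad x^+=Ax+Bu+Ed,
\end{equation}
where $x\in\R^n$, $u\in\R^m$, and $d$ lies in a nonempty set
$D\subseteq\R^l$. Safety means that $(x,u)\in S_{xu}$ at all times, for a
given set $S_{xu}\subseteq\R^{n+m}$.

A preview of $p\ge0$ steps is modeled by an augmented system $\Sigma_p$ with
state $(x,d_{1:p})\in\R^n\times D^p$. The controller picks $u$, a new
disturbance $d_{p+1}\in D$ is then revealed, and the state moves to
\begin{equation}\label{eq:next}
(Ax+Bu+Ed_1,\ d_{2:p+1}).
\end{equation}
In particular, $\Sigma_0=\Sigma$.

\subsection{Invariant sets and safety regret}
\begin{definition}
A set $C\subseteq\R^n\times D^p$ is a \emph{robust controlled invariant set}
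(RCIS) of $\Sigma_p$ if each $(x,d_{1:p})\in C$ admits an input $u$ such that
$(x,u)\in S_{xu}$ and the point \eqref{eq:next} is in $C$ for every
$d_{p+1}\in D$.
\end{definition}
The union $C_p$ of all RCISs of $\Sigma_p$ is itself an RCIS. We put
$P_p=\pi(C_p)$.

The \emph{disturbance collaborative system} $\DS$ treats $v=(u,d)$ as its
input. Its dynamics are $x^+=Ax+Gv$ with $G=[B\ E]$, and its safe set is
$Z=S_{xu}\times D$.
\begin{definition}
The \emph{backward reachable set} of $X\subseteq\R^n$ is
\[
\Pre(X)=\{x\mid \exists v:\ (x,v)\in Z,\ Ax+Gv\in X\}.
\]
We call $X$ a \emph{controlled invariant set} (CIS) if $X\subseteq\Pre(X)$.
\end{definition}
The map $\Pre$ preserves inclusions, so the union $K$ of all CISs is a CIS.
The $N$-fold iterate $\Pre^N(X)$ is the set of states from which $\DS$ can be
steered safely into $X$ in $N$ steps. In \cite{LO23}, the sets $C_p$ and $K$
are written $C_{max,p}$ and $C_{max,co}$.

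Let $\delta_p=d_H(P_p,K)$. Once $P_p$ is shown to converge to $K$, this is the
\emph{safety regret} of \cite{LO23}, namely the distance between $P_p$ and its
limit.

\section{The structure of the projected invariant sets}\label{sec:struct}
We need one fact about preview: an extra step of it gains at least as much as
a step of backward reachability.

\begin{lemma}\label{lem:preview}
For every $p\ge0$,
\begin{equation}\label{eq:preview}
P_p\subseteq\Pre(P_p)\subseteq P_{p+1}.
\end{equation}
Hence $P_p\subseteq K$ and $\Pre^N(P_p)\subseteq P_{p+N}$ for all $N\ge0$.
\end{lemma}

Intuitively, the projection lets us choose the initial preview, so one more
previewed disturbance acts as one more input. The proof is in
Appendix~\ref{app:preview}.

\section{Exponential decay of the safety regret}
\subsection{Assumptions}\label{sec:asp}
We use the assumptions of \cite{LO23}, with the same numbering.
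\begin{assumption}\label{a:stab}
The pair $(A,G)$ is stabilizable.
\end{assumption}
\begin{assumption}\label{a:cvx}
Both $S_{xu}$ and $D$ are compact and convex.
\end{assumption}
\begin{assumption}\label{a:eq}
There are a horizon $p_0\ge0$ and an interior point $(x_e,v_e)$ of $Z$ such
that $Ax_e+Gv_e=x_e\in P_{p_0}$.
\end{assumption}
\begin{assumption}\label{a:int}
The point $x_e$ is an interior point of $P_{p_0}$.
\end{assumption}

As in \cite{LO23}, we translate the coordinates so that $(x_e,v_e)=0$. This
leaves the dynamics unchanged.

Assumptions~\ref{a:cvx} and~\ref{a:eq} are in force from now on. Since $Z$ is
convex, a convex combination of two safe trajectories of $\DS$ is a safe
trajectory. Thus, for $s\in[0,1]$ and $X,Y\subseteq\R^n$,
\begin{multline}\label{eq:concave}
(1-s)\Pre^N(X)+s\Pre^N(Y)\\
\subseteq\Pre^N\big((1-s)X+sY\big).
\end{multline}
Taking $X=Y=K$ and $N=1$ shows that $(1-s)K+sK$ is a CIS, so $K$ is convex. It
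is also bounded and contains $0$. With $r=\sup_{x\in K}\|x\|_2$, we have for
$\xi\in[0,1]$
\begin{equation}\label{eq:haus}
\xi K\subseteq P_p\quad\Longrightarrow\quad\delta_p\le(1-\xi)r.
\end{equation}

Fix $\lambda_0\in[0,1]$ such that $\lambda_0K\subseteq P_{p_0}$. The
\emph{initial factor} of \cite{LO23} is the largest such number, but our
proofs work for any of them. Since $K$ is bounded, Assumption~\ref{a:int}
allows $\lambda_0>0$, and this is its only use.

\subsection{Convergence of $P_p$}\label{sec:conv}
For $Y\subseteq\R^n$ and $s\in[0,1]$, define
\[
Y_s=(1-s)K+sY.
\]
As $s$ decreases from $1$ to $0$, these sets move from $Y$ to $K$. The next
lemma says that a first step along this path can be repeated indefinitely,
each time covering the same fraction of what remains.

\begin{lemma}\label{lem:interp}
Under Assumptions~\ref{a:cvx} and~\ref{a:eq}, let $Y\subseteq\R^n$, $N\ge1$
and $\rho\in[0,1]$ satisfy
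\begin{equation}\label{eq:first}
Y_\rho\subseteq\Pre^N(Y).
\end{equation}
If $Y_s\subseteq P_q$ for some $s\in[0,1]$ and $q\ge0$, then
$Y_{\rho^ks}\subseteq P_{q+kN}$ for all $k\ge0$.
\end{lemma}
\begin{proof}
By induction, it suffices to treat $k=1$. Since $1-\rho s=(1-s)+s(1-\rho)$,
\begin{align*}
Y_{\rho s}&\subseteq(1-s)K+sY_\rho\\
&\subseteq(1-s)\Pre^N(K)+s\Pre^N(Y)\\
&\subseteq\Pre^N(Y_s)\subseteq P_{q+N}.
\end{align*}
The second line uses the invariance of $K$ and \eqref{eq:first}. The third
uses \eqref{eq:concave} and Lemma~\ref{lem:preview}.
\end{proof}

A small Lyapunov ellipsoid satisfies \eqref{eq:first} with $N=1$, and this
gives the exponential decay.

\begin{theorem}\label{thm:one}
Suppose that Assumptions~\ref{a:stab}--\ref{a:eq} hold and $\lambda_0>0$ (as
Assumption~\ref{a:int} allows). Then there is $\rho\in(0,1)$ such that
\begin{equation}
(1-\rho^k)K\subseteq P_{p_0+k}\subseteq K\quad\text{for all }k\ge0.
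\end{equation}
In particular, $P_p$ converges to $K$, and $\delta_p\le r\rho^{\,p-p_0}$ for
all $p\ge p_0$.
\end{theorem}
\begin{proof}
Choose $F$ such that $A+GF$ is Schur stable. A quadratic Lyapunov function
gives a solid ellipsoid $\Ell$ centered at $0$ and a number $\mu\in(0,1)$ with
$(A+GF)\Ell\subseteq\mu\Ell$. As $0$ is an interior point of $Z$, we can scale
$\Ell$ down until $(x,Fx)\in Z$ for all $x\in\Ell$. Then
\begin{equation}\label{eq:ell}
\Ell\subseteq\Pre(\mu\Ell),
\end{equation}
so $\Ell$ is a CIS and lies in $K$. Replacing $\Ell$ by $\lambda_0\Ell$
preserves \eqref{eq:ell} and gives $\Ell\subseteq P_{p_0}$.

Let $Y=\mu\Ell$. Since $K$ is bounded, there is $\rho\in(0,1)$ with
$(1-\rho)K\subseteq(1-\mu)\Ell$. Therefore
\[
Y_\rho\subseteq(1-\mu)\Ell+\mu\Ell=\Ell\subseteq\Pre(Y).
\]
Since $0\in Y=Y_1\subseteq P_{p_0}$, Lemma~\ref{lem:interp} with $N=s=1$ gives
$(1-\rho^k)K\subseteq Y_{\rho^k}\subseteq P_{p_0+k}$. The remaining claims
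follow from Lemma~\ref{lem:preview} and \eqref{eq:haus}.
\end{proof}

It remains to put this result in the form stated in \cite{LO23}. Given
$\gamma\in(0,1]$ and $\lambda\in[0,1)$, let $k_0$ be the least integer $k\ge0$
with $\lambda^{k+1}\gamma\le\lambda_0$, and let $k_0=\infty$ if there is none.
For $\lambda,\lambda_0>0$, this means
\[
k_0=\max\Big(0,\Big\lceil
\frac{\log\lambda_0-\log\gamma}{\log\lambda}-1\Big\rceil\Big).
\]
Put $a=(1-\gamma)/(1-\gamma\lambda)$ and
\begin{equation}\label{eq:xi}
\xi_k=\begin{cases}
\lambda_0/\lambda^k,&k\le k_0,\\
1-(1-\lambda_0/\lambda^{k_0})\,a^{k-k_0},&k\ge k_0.
\end{cases}
\end{equation}

\begin{theorem}[{Liu and Ozay \cite[Theorem 4]{LO23}}]\label{thm:main}
Under Assumptions~\ref{a:stab}--\ref{a:eq}, there are $\gamma\in(0,1]$, an
integer $N\ge1$ and $\lambda\in[0,1)$ such that
\begin{equation}\label{eq:main}
\xi_kK\subseteq P_{p_0+kN}\subseteq K\quad\text{for all }k\ge0.
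\end{equation}
If $\lambda_0>0$, they can be chosen so that $k_0=0$.
\end{theorem}
\begin{proof}
Take $\lambda=1/2$. If $\lambda_0\in\{0,1\}$, take $\gamma=N=1$. Then
$\xi_k=\lambda_0$ for all $k$, with $k_0=0$ when $\lambda_0=1$, and
Lemma~\ref{lem:preview} gives \eqref{eq:main}.

Otherwise take $\gamma=\lambda_0$, so that $k_0=0$ and $a>0$. With $\rho$ from
Theorem~\ref{thm:one}, choose $N$ such that $\rho^N\le(1-\lambda_0)a$. For
$k\ge1$, we get $\xi_k=1-(1-\lambda_0)a^k\le1-\rho^{kN}$, so
Theorem~\ref{thm:one} gives \eqref{eq:main}. The case $k=0$ holds by the
choice of $\lambda_0$.
\end{proof}

Since $P_p$ increases with $p$, \eqref{eq:main} and \eqref{eq:haus} yield
\begin{equation}\label{eq:regret}
\delta_p\le\big(1-\xi_{\lfloor(p-p_0)/N\rfloor}\big)r,\qquad p\ge p_0.
\end{equation}
Together with the convergence in Theorem~\ref{thm:one}, this is
\cite[Corollary 2]{LO23}.

\begin{remark}
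In \cite[Theorem 4]{LO23}, the second line of \eqref{eq:xi} is printed as
$1-ca^k$ with $c=(1-\lambda_0/\lambda^{k_0})a^{k_0}$. The estimate from which
it is derived, \cite[Theorem 3]{LO23}, has $a^{-k_0}$ in place of $a^{k_0}$,
and \eqref{eq:xi} follows that estimate. The two expressions agree when
$k_0=0$, so Theorem~\ref{thm:main} proves the statement under either reading.
\end{remark}

\subsection{Explicit parameters}\label{sec:param}
The main theorem is now proved. The algorithms of \cite{LO23} use one further
fact: the bound holds for every triple $(\gamma,N,\lambda)$ such that
$\gamma K$ is \emph{$N$-step $\lambda$-contractive}, that is,
\begin{equation}\label{eq:cert}
\gamma K\subseteq\Pre^N(\lambda\gamma K).
\end{equation}
For $Y=\lambda\gamma K$ and $\rho=a$, this is exactly condition
\eqref{eq:first}. Lemma~\ref{lem:interp} therefore also recovers the bound
supplied by \cite[Theorem 3]{LO23}, with no loss in the constants.

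\begin{theorem}\label{thm:cert}
Under Assumptions~\ref{a:cvx} and~\ref{a:eq}, the bounds \eqref{eq:main} and
\eqref{eq:regret} hold for all $\gamma\in(0,1]$, $N\ge1$ and
$\lambda\in[0,1)$ that satisfy \eqref{eq:cert}.
\end{theorem}

If a contractive ellipsoid is known, one can skip \eqref{eq:cert} and read off
a rate directly.

\begin{theorem}\label{thm:rate}
Under Assumptions~\ref{a:cvx} and~\ref{a:eq}, let $\Ell$ be a convex set with
$\gamma K\subseteq\Ell\subseteq\Pre(\mu\Ell)$, where $\gamma\in(0,1]$ and
$\mu\in[0,1)$. If $j\ge0$ is an integer with $\mu^{j+1}\le\lambda_0$, then for
all $k\ge0$,
\[
\delta_{p_0+j+k}\le r\rho^k,\qquad\text{where }
\rho=\frac{1-\gamma}{1-\gamma\mu}.
\]
\end{theorem}

Both theorems are proved in the Appendix. Given such an ellipsoid with
$\mu>0$, \cite[Theorem 5]{LO23} obtains \eqref{eq:cert} by taking the least
$N$ with $\mu^N<\gamma$ and setting $\lambda=\mu^N/\gamma$. Since
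$\mu^{N-1}\ge\gamma$, we have $\lambda\ge\mu$ and hence $a\ge\rho$. Thus our
decay factor for one step is no larger than the original factor for $N$ steps.
This comparison does not cover the subsequent numerical refinement in
\cite[Algorithm 1]{LO23}.

\subsection{Special case: controllable $(A,G)$}\label{sec:ctrl}
If $(A,G)$ is controllable, pole placement gives $F$ with $(A+GF)^n=0$. Since
$0$ is an interior point of $Z$, the feedback $v=Fx$ steers a neighborhood of
$0$ safely to $0$ in $n$ steps and keeps it there. So for each $N\ge n$,
\eqref{eq:cert} holds with $\lambda=0$ and some $\gamma\in(0,1]$. For every
such $\gamma$, we have $k_0=0$, and Theorem~\ref{thm:cert} gives
\[
\big(1-(1-\lambda_0)(1-\gamma)^k\big)K\subseteq P_{p_0+kN}\subseteq K.
\]
This is \cite[Theorem 6]{LO23}. It requires Assumptions~\ref{a:cvx}
and~\ref{a:eq}, but not Assumption~\ref{a:int}.

\section{Example}
We revisit the scalar system $x^+=\alpha x+u+d$ of \cite{LO21,LO23}, with
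$\alpha>1$ and constraints $|x|\le\bar x$, $|u|\le\bar u$, $|d|\le\bar d$. Let
$\bar u,\bar d>0$ and $\bar x\ge r=(\bar u+\bar d)/(\alpha-1)$. According to
\cite[Section VI-A]{LO23}, $K=[-r,r]$, and
\[
\delta_p=\frac{2\bar d}{(\alpha-1)\alpha^p}
\quad\text{whenever }\alpha^{p-1}\bar u\ge\bar d.
\]
For $\mu\in[0,1)$, put $\gamma=(\alpha-1)/(\alpha-\mu)$ and $\Ell=\gamma K$.
On $\Ell$, the constraints allow $u+d=-(\alpha-\mu)x$, so
$\Ell\subseteq\Pre(\mu\Ell)$. Theorem~\ref{thm:rate} gives
\[
\rho=\frac{(\alpha-\mu)-(\alpha-1)}{(\alpha-\mu)-\mu(\alpha-1)}=\frac1\alpha,
\]
which is the true rate for every choice of $\mu$.

The method of \cite{LO23} for controllable systems corresponds to $\mu=0$ and
is also exact here. For larger $\mu$, passing through \eqref{eq:cert} can lose
much of the rate. With $\alpha=1.1$ and $\mu=0.9$, the formulas of
\cite[Theorem 5]{LO23} give $N=7$ and $a\approx0.958$, while
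$\rho^7\approx0.513$.

\section{Conclusion}
In this work, we reproved the exponential decay of the safety regret for
linear systems under the assumptions of Liu and Ozay. The proof rests on two
facts: a step of preview gains at least a step of backward reachability, and
backward reachability is concave. Applying them to convex combinations of a
Lyapunov ellipsoid and the limit set gives a geometric bound at every step.
Applying them to scaled copies of the limit set gives the original constants.

\appendix
\subsection{Proof of Lemma~\ref{lem:preview}}\label{app:preview}
\begin{proof}
Let $W$ be the set of $(x,d_{1:p+1})\in\R^n\times D^{p+1}$ for which some $u$
satisfies
\[
(x,u)\in S_{xu},\qquad(Ax+Bu+Ed_1,\ d_{2:p+1})\in C_p.
\]
The invariance of $C_p$ gives $C_p\times D\subseteq W$. From a point of $W$,
the input $u$ above sends $\Sigma_{p+1}$ into $C_p\times D$, whatever the new
disturbance is. Hence $W$ is an RCIS of $\Sigma_{p+1}$, and
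\[
C_p\times D\subseteq W\subseteq C_{p+1}.
\]
Since $\pi(W)=\Pre(P_p)$, projecting gives \eqref{eq:preview}. The first
inclusion in \eqref{eq:preview} says that $P_p$ is a CIS, so $P_p\subseteq K$.
Iterating the second gives $\Pre^N(P_p)\subseteq P_{p+N}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cert}}
Since $0\in\Pre^N(\{0\})$, taking $X=\{0\}$ in \eqref{eq:concave} gives, for
all $Y$ and $N$,
\begin{equation}\label{eq:scale}
s\Pre^N(Y)\subseteq\Pre^N(sY),\qquad s\in[0,1].
\end{equation}
\begin{proof}
For $k<k_0$ we have $\xi_{k+1}<\gamma$. Multiplying \eqref{eq:cert} by
$\xi_{k+1}/\gamma$ and using \eqref{eq:scale}, we get
$\xi_{k+1}K\subseteq\Pre^N(\xi_kK)$. By Lemma~\ref{lem:preview} and induction,
\eqref{eq:main} holds for $k\le k_0$.

If $k_0$ is finite, then $\lambda\gamma\le\xi_{k_0}\le1$. For
$Y=\lambda\gamma K$, the convexity of $K$ gives
$Y_s=(1-s(1-\lambda\gamma))K$. In particular,
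$Y_a=\gamma K\subseteq\Pre^N(Y)$. For $s=(1-\xi_{k_0})/(1-\lambda\gamma)$,
which lies in $[0,1]$, we have $Y_{a^is}=\xi_{k_0+i}K$ for all $i\ge0$. So
Lemma~\ref{lem:interp} with $\rho=a$ and $q=p_0+k_0N$ gives \eqref{eq:main}
for $k\ge k_0$. As before, \eqref{eq:regret} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}
\begin{proof}
The set $\Ell$ is convex and contains $0$, so $\mu\Ell\subseteq\Ell$. Hence
$\Ell$ is a CIS, and
$\mu^{j+1}\Ell\subseteq\lambda_0K\subseteq P_{p_0}$. Let $Y=\mu\Ell$. By
\eqref{eq:scale}, $\mu^i\Ell\subseteq\Pre(\mu^{i+1}\Ell)$ for all $i\ge0$, so
Lemma~\ref{lem:preview} gives
$Y\subseteq\Pre^j(\mu^{j+1}\Ell)\subseteq P_{p_0+j}$. Moreover,
\[
Y_\rho\subseteq\Big(\frac{1-\rho}{\gamma}+\rho\mu\Big)\Ell
=\Ell\subseteq\Pre(Y).
\]
Lemma~\ref{lem:interp} with $N=s=1$ yields
$(1-\rho^k)K\subseteq Y_{\rho^k}\subseteq P_{p_0+j+k}$, and \eqref{eq:haus}
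completes the proof.
\end{proof}

\begin{thebibliography}{9}
\bibitem{CG86}
M.~Cwikel and P.-O. Gutman.
Convergence of an algorithm to find maximal state constraint sets for
discrete-time linear dynamical systems with bounded controls and states.
\emph{IEEE Trans. Autom. Control}, 31(5):457--459, 1986.

\bibitem{Du90}
Y.~Du.
Fixed points of increasing operators in ordered Banach spaces and
applications.
\emph{Applicable Analysis}, 38:1--20, 1990.

\bibitem{LO21}
Z.~Liu and N.~Ozay.
On the value of preview information for safety control.
In \emph{Proc. American Control Conference}, 2021.

\bibitem{LO22}
Z.~Liu and N.~Ozay.
On the convergence of the backward reachable sets of robust controlled
invariant sets for discrete-time linear systems.
arXiv:2207.04726, 2022.

\bibitem{LO23}
Z.~Liu and N.~Ozay.
Quantifying the value of preview information for safety control.
arXiv:2303.10660, 2023. Journal version: \emph{IEEE Trans. Autom. Control},
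pp.~4484--4499, 2025, doi:10.1109/TAC.2024.3524462.

\bibitem{NGOH13}
H.-N. Nguyen, P.-O. Gutman, S.~Olaru, and M.~Hovd.
Implicit improved vertex control for uncertain, time-varying linear
discrete-time systems with state and control constraints.
\emph{Automatica}, 49(9):2754--2759, 2013.

\bibitem{DC17}
M.~Schulze Darup and M.~Cannon.
On the computation of $\lambda$-contractive sets for linear constrained
systems.
arXiv:1606.02919, 2016.
\end{thebibliography}
\end{document}
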